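\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{{\cal X}}
\newcommand{\M}{{\cal M}}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{\sc Bayesian Adaptive Data Analysis\\ for General Prior and Alphabet\\[2mm]
\large The Price of Adaptivity is Polylogarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A curator holds $n$ independent observations from an unknown
distribution on an alphabet $\X$ and must estimate the means of $k$ bounded
functions to accuracy $\eps$. If the functions are fixed in advance,
$n=O(\eps^{-2}\log k)$ suffices. If an analyst chooses them adaptively, the
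published general methods lose a power of $k$ or of the dimension $d=\ln|\X|$.
Elder (2016) asked whether the static rate can be recovered when both parties
share a prior and the analyst knows nothing more. We show that for every prior
it can be recovered within a factor $O(\log^{12}(d\log k/\eps))$. The curator,
which is computationally unbounded, publishes a single Bayes mixture and
answers all queries from it. The main tool is an analogue of the convergence
theorem for Bayes mixtures, for hypotheses chosen after seeing the data. A factor
$(\log d)^{1/2-o(1)}$ is unavoidable, so the price of adaptivity is
$(\log\log|\X|)^{\Theta(1)}$. The same sample size suffices to run any given
statistical query algorithm on every distribution, with no prior.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Adaptive data analysis; Bayes mixtures; statistical queries; relative entropy;
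information inequalities; Pareto-optimality; sample complexity.
\end{quote}

\newpage\tableofcontents\newpage

%=====================================================================
\section{Introduction}\label{secIntro}
%=====================================================================

Data are rarely used only once. A model is scored on a test set, modified, and
scored again. A hypothesis fails, and the same measurements suggest the next
one. How long can this go on before the answers describe the sample and no
longer the population? In the model of Dwork et al.\ \cite{DFH15}, a
\emph{curator} holds $n$ observations from a distribution $\mu$, and an
\emph{analyst} asks for the $\mu$-means of $k$ bounded functions, each chosen in
the light of the earlier answers. Without adaptivity $k$ may be exponential in
$n$. With adaptivity, $O(n^2)$ queries defeat every curator as soon as the
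dimension $d$ of an observation is of order $n^2$ \cite{SU15}.

The analyst in this attack already knows $\mu$. Elder \cite{Eld16a} therefore
proposed a Bayesian model, in which $\mu$ is drawn from a public prior and is
hidden from both parties. His central question was whether the static sample
size then suffices for adaptive queries. He showed that it does for Dirichlet
priors \cite{Eld16b}, and that a large family of natural curators fails on other
priors. Nissim, Stemmer and Tsfadia \cite{NST23} showed, under public-key
assumptions, that \emph{efficient} curators are still limited to about $n^2$
queries. They left open what an unbounded curator can achieve.

We answer this up to polylogarithmic factors. The argument has a parallel in universal
sequence prediction \cite{Sol78,Hut03}. There one compares an informed
predictor, which knows the true hypothesis, with the Bayes mixture $\xi$, which
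does not. By the chain rule, the total advantage of the informed predictor is at
most the information content of the hypothesis, so $\xi$ can take its place.
We design an informed curator that may look at $\mu$, prove
that it draws almost no information from $\mu$ beyond what the sample contains,
and then replace it by its Bayes mixture. The obstacle is that our
``hypothesis'' is selected with the help of the very sample from which it has to
be learned.

\para{Section \ref{secSetup}} fixes notation, recalls the convergence bound for
mixtures, and defines the game between curator and analyst.

\para{Section \ref{secReuse}} removes the obstacle. Theorem \ref{thReuse} shows
that the mixture catches up with an informed predictor on \emph{fresh} data even
if the hypothesis depends arbitrarily on the old data. The dimension enters only
through an exponentially damped term.

\para{Section \ref{secErr}} contains the main result, Theorem \ref{thMain}. For
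every prior, adaptive queries can be answered as accurately as static queries on
a sample that is smaller by a polylogarithmic factor. At constant accuracy and
confidence this allows $\exp(\Omega(n/\ln^{12}(nd)))$ queries.

\para{Section \ref{secOpt}} shows that a power of $\ln d$ has to be paid.
Together, the two bounds say that attacks with polynomially many queries become
possible in dimension $\exp(n^{\Theta(1)})$ and not earlier.

\para{Section \ref{secMisc}} treats continuous priors, removes the prior when
the analyst's algorithm is known, and compares the results and tools with
earlier work.

\para{Section \ref{secSum}} is a summary.

\vspace{1ex}
All standard facts on entropy that we use are in \cite{CT06}. For background on
adaptive data analysis see \cite{DFH15,BNS16,Eld16a} and Section \ref{secComp}.

%=====================================================================
\section{Setup and Convergence}\label{secSetup}
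%=====================================================================

Section \ref{secNot} introduces notation, Section \ref{secMix} states the two
consequences of the chain rule on which we build, and Section \ref{secGame}
defines the problem.

\subsection{Observations and Information}\label{secNot}
Let $\X$ be a finite alphabet with at least two letters, and let $d:=\ln|\X|$.
The true distribution $\mu$ on $\X$ is drawn from a prior $w$ on a class $\M$.
Given $\mu$, observations are i.i.d.\ with law $\mu$. A \emph{block} is a tuple
of $m$ observations. In the proofs of Sections \ref{secReuse} and \ref{secErr}
the class $\M$ is finite, and all entropies concern finite-valued variables.
Section \ref{secCont} passes to arbitrary priors.

We write $H$ for entropy and $I$ for mutual information, both in nats, and
$X_{1:j}:=(X_1,\dots,X_j)$. For laws $Q\ll P$, the relative entropy is
$D(Q\|P)$, and its conditional version is
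\[
  D_{Q\|P}(U|V):=\E_Q\ln\frac{Q(U|V)}{P(U|V)}\;\ge\;0 .
\]
It obeys the chain rule. Pinsker's inequality bounds the total variation
distance between $Q$ and $P$ by $\sqrt{D(Q\|P)/2}$.

\subsection{Convergence of the Mixture}\label{secMix}
Let $\xi=\sum_\nu w_\nu\nu$ be a mixture of countably many process measures,
which need not be i.i.d. The bound underlying \cite[Theorem 1]{Hut03} is
\[
  \sum_{j=0}^{N-1}\E_\nu\ln\frac{\nu(X_{j+1}|X_{1:j})}{\xi(X_{j+1}|X_{1:j})}
  \;=\;\E_\nu\ln\frac{\nu(X_{1:N})}{\xi(X_{1:N})}\;\le\;\ln w_\nu^{-1}.
\]
Take for the $\nu$ the conditional laws of the data given the values of a random
variable $T$, and average over $T$. This gives
\begin{equation}\label{eqChain}
  \frac1N\sum_{j=0}^{N-1}I(X_{j+1};T|X_{1:j})
  \;=\;\frac{I(X_{1:N};T)}{N}\;\le\;\frac{H(T)}N .
\end{equation}
At a typical time, knowing $T$ helps little in predicting the next block.

A \emph{query} is a function $q:\X\to[0,1]$. Write $q(\mu)$ for its mean under
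$\mu$ and $\bar q(X)$ for its average over a block $X$. For every law $\rho$ on
$\X^m$,
\begin{equation}\label{eqShift}
  |\E_\rho\,\bar q(X)-q(\mu)|\;\le\;\sqrt{D(\rho\|\mu^m)/(2m)} .
\end{equation}
To see this, apply Pinsker's inequality to each of the $m$ one-step conditionals
of $\rho$, then Jensen's inequality and the chain rule.

\subsection{Curators and Analysts}\label{secGame}

\begin{definition}[Bayesian Adaptive Data Analysis \cite{Eld16a}]
Both parties know $w$, and neither is told $\mu\sim w$. The curator receives $n$
observations. For $i=1,\dots,k$ the analyst chooses a query $q_i$, using the
earlier answers and private independent coins, and the curator returns a number
$y_i$. The curator \emph{fails} if $|y_i-q_i(\mu)|>\eps$ for some $i$.
\end{definition}

\noindent Neither party is computationally restricted. This is also the balanced
model of \cite{NST23} with a public sampler. If the queries are fixed in
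advance, empirical means over $m$ observations fail with probability at most
$2ke^{-2m\eps^2}$. The resulting sample size $O(\eps^{-2}\ln(k/\delta))$ for
failure probability $\delta$ is called the \emph{static rate}. In general it
cannot be improved, even with a prior \cite{Eld16a}.

%=====================================================================
\section{Convergence on Reused Data}\label{secReuse}
%=====================================================================

In this section we extend (\ref{eqChain}) from the next block of the sample to a
fresh block. Section \ref{secReuseSt} states and discusses the result. The proof
follows in Section \ref{secReusePf}.

\subsection{Hypotheses that Depend on the Sample}\label{secReuseSt}
If $T$ is generated from $\mu$ alone, then $X_{j+1}$ in (\ref{eqChain}) may be
exchanged for a fresh block $X'$. If $T$ has also read the sample, this symmetry
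is lost, and $T$ may single out just those features of $\mu$ that the sample
misses. The next theorem limits how well this can be done.

\begin{theorem}[Convergence on Reused Data]\label{thReuse}
Let $h,B\ge1$ be integers and $N:=2h^2B^3$. Let $X_1,\dots,X_{2N},X'$ be blocks,
i.i.d.\ given $\mu$. Let $T$ be drawn from an arbitrary channel
$\kappa(\cdot|\mu,X_{1:2N})$, and put $c:=I(\mu,X_{1:2N};T)$. Independently of
all this, choose $A\subseteq\{1,\dots,2N\}$ by drawing its size uniformly from
$\{0,\dots,N-1\}$ and then a uniform subset of that size. Then, with
$X_A:=(X_i)_{i\in A}$,
\[
  g\;:=\;I(X';T\,|\,A,X_A)\;\le\;\frac{2h}{B}\,c\;+\;2^{-h}H(X').
\]
\end{theorem}

\noindent The first term plays the role of $H(T)/N$. Note that $c$ may be far
larger than $N$, so $T$ may overfit the sample heavily.

The second term cannot be dropped. Suppose that $\mu$ fixes an independent
uniform secret of $4N$ bits for every subset of $\{1,\dots,4N\}$. Let a block
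consist of a uniform identity in $\{1,\dots,4N\}$ and the secrets of all sets
\emph{not} containing this identity. Let $T$ announce the set of identities in
the sample, together with its secret. No block of the sample knows this secret,
while a fresh block knows it with probability at least $\frac12$. Hence
$g\ge2N\ln2\ge c/4$. The blocks in this example are exponentially long. The
theorem says that every example with $g\ge c/4$ needs
$H(X')\ge\exp(N^{\Omega(1)})\,g$ for large $N$.

The idea of the proof is to run $\kappa$ many times on overlapping sets of
blocks. One run reveals $g$ nats about a block $Y$ that it has not read. Two runs
should reveal $2g$, unless they repeat each other. To prevent repetition we first
show many earlier runs, from which the mixture learns what the runs have in
common. Almost all of these earlier runs \emph{have} read $Y$, so by
(\ref{eqChain}) they reveal little about it. After $h$ doublings we compare the
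information collected with $H(Y)$.

\subsection{Proof of Theorem \ref{thReuse}}\label{secReusePf}

\para{Copies.}
Take \emph{anchor} blocks $K_1,\dots,K_N$ and \emph{pool} blocks
$Y_1,\dots,Y_{2N}$, all i.i.d.\ given $\mu$, and let
$W:=(\mu,K_{1:N},Y_{1:2N})$. For $N\le p\le2N$, a \emph{copy of type $p$} is
generated as follows. Choose $N$ of the blocks $Y_1,\dots,Y_p$ uniformly at
random, add all anchors, put these $2N$ blocks in uniformly random order, and
apply $\kappa$. The copy consists of the ordered list of the \emph{names} of the
blocks and the output of $\kappa$. Different copies are independent given $W$,
and the lists are independent of $W$.

Whatever its list, a copy has mutual information $c$ with $W$. Let $R$ and $U$
be disjoint families of copies, and let $|U|$ be the number of copies in $U$.
Conditional independence gives
\begin{equation}\label{eqCost}
  I(W;U|R,K_{1:j})\;\le\;\sum_{V\in U}\big[H(V)-H(V|W)\big]\;=\;c\,|U| .
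\end{equation}
This remains true if each list is conditioned on containing, or on omitting, a
given name. We abbreviate
\[
  \bar I(\cdot\,;\cdot\,|\,\cdot)\;:=\;
  \frac1N\sum_{j=0}^{N-1}I(\cdot\,;\cdot\,|\,\cdot\,,K_{1:j}).
\]
Let $R(b,i,p)$ be a family with $b$ copies of each of the types $p+1,\dots,p+i$.
Let $U(b,p)$ be a family of $b$ copies of type $p$. Define
\[
  u(b,i,p)\;:=\;\bar I\big(Y_{p+1};\,R(b,i,p),\,U(b,p)\big).
\]
A copy of type $p$ never reads $Y_{p+1}$, and the positions of $K_1,\dots,K_j$ in
its list form a uniform $j$-subset of $\{1,\dots,2N\}$. Therefore
\begin{equation}\label{eqEnds}
  u(1,0,p)=g,\qquad\mbox{while always}\qquad u(b,i,p)\le H(X').
\end{equation}

\para{Doubling.}
Fix $p\ge N$ and $0\le i'\le i$ with $i\ge1$ and $p+i\le2N$. Put $Y:=Y_{p+1}$
and $R:=R(2b,i,p)$. Split $U(2b,p)$ into halves $U$ and $U'$. Since
$\bar I(Y;U'|R)\le\bar I(U;U'|R)+\bar I(Y;U'|R,U)$, we have
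\[
  \bar I(Y;R,U,U')\;\ge\;
  \bar I(Y;R,U)+\bar I(Y;R,U')-\bar I(Y;R)-\bar I(U;U'|R).
\]
The family $R$ contains a family $R(b,i',p)$. Hence
\begin{equation}\label{eqDouble}
  u(2b,i,p)\;\ge\;2u(b,i',p)-\bar I(Y;R)-\bar I(U;U'|R).
\end{equation}
We bound the two subtracted terms in turn.

\para{The earlier copies say little about $Y$.}
Let $S$ be the set of indices of those copies in $R$ that list $Y$, and let $R_S$
be this subfamily. The set $S$ is a function of $R$ and is independent of $W$. A
copy of type $p'$ in $R$ omits $Y$ with probability $1-N/p'\le(p+i-N)/N$. So by
the chain rule and (\ref{eqCost}),
\[
  \bar I(Y;R)\;=\;\bar I(Y;R|S)\;\le\;\bar I(Y;R_S|S)+c\,|R|\,\frac{p+i-N}{N}.
\]
Given $S$, every copy in $R_S$ lists both $Y$ and $K_{j+1}$, in random positions.
Exchanging these two blocks, together with their names in the lists, preserves
the joint law of $W$ and $R_S$. Thus
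$I(Y;R_S|S,K_{1:j})=I(K_{j+1};R_S|S,K_{1:j})$. The identity in (\ref{eqChain})
and (\ref{eqCost}) now give $\bar I(Y;R_S|S)=I(K_{1:N};R_S|S)/N\le c|R|/N$. As
$|R|=2bi$,
\begin{equation}\label{eqBase}
  \bar I(Y;R)\;\le\;2bc\,\frac{i\,(1+p+i-N)}{N}.
\end{equation}

\para{The two halves have little in common.}
For any family $R'$ put $e(R'):=\bar I(W;V|R')$, where $V$ is a further copy of
type $N$. Then $0\le e(R')\le c$. Since $V$ is independent of the other copies
given $W$,
\begin{equation}\label{eqDrop}
  e(R')-e(R',R'')\;=\;\bar I(V;R''|R')\;\ge\;0 .
\end{equation}
Suppose that all copies in $R'$ have type at least $p$. Then the joint law of $W$
and $R'$ is invariant under permutations of $Y_1,\dots,Y_p$, again applied to
blocks and names together. So $\bar I(W;V|R')$ does not depend on which $N$ of
these $p$ blocks are read by $V$. For such families we may therefore take $V$ of
type $p$, both in the definition of $e$ and in (\ref{eqDrop}).

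Write $U'=(V_1,\dots,V_b)$. By the chain rule, (\ref{eqDrop}), and monotonicity
of $e$,
\begin{align}
  \bar I(U;U'|R)
  &=\sum_{t=1}^b\big[e(R,V_{1:t-1})-e(R,V_{1:t-1},U)\big]\nonumber\\
  &\le\;b\,\big[e(R)-e(R,U,U')\big]\;=\;b\,\Delta_{2b}(i,p),\label{eqOver}
\end{align}
where
\[
  \Delta_{2b}(i,p)\;:=\;e\big(R(2b,i,p)\big)-e\big(R(2b,i+1,p-1)\big)\;\ge\;0 .
\]
Here we used that $(R,U,U')$ has $2b$ copies of each of the types
$p,\dots,p+i$. Along a line $i+p=\mbox{const}$, the numbers $\Delta_{2b}(i,p)$
telescope, so they sum to at most $c$.

\para{Choice of $p$ and $i$.}
For $l=1,\dots,h$ consider the square of pairs $(i,p)$ with $(l-1)B<i\le lB$ and
$N\le p<N+B$. It is covered by fewer than $2B$ such lines, so the average of
$\Delta_{2^l}(i,p)$ over the square is at most $2c/B$. Sum over $l$. Choose first
the best $p$, and then the best $i_l$ for each $l$. This yields one $p$ and
indices $0=:i_0<i_1<\dots<i_h\le hB$ with
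\[
  \sum_{l=1}^h\Delta_{2^l}(i_l,p)\;\le\;\frac{2hc}B .
\]
In all squares $1+p+i-N\le2hB\le N$, so all types used lie between $N$ and $2N$.
Put $u_l:=2^{-l}u(2^l,i_l,p)$. Inserting (\ref{eqBase}) and (\ref{eqOver}) into
(\ref{eqDouble}), with $2b=2^l$, gives
\[
  u_l\;\ge\;u_{l-1}-\frac{2h^2B^2}{N}\,c-\tfrac12\Delta_{2^l}(i_l,p)
  \;=\;u_{l-1}-\frac cB-\tfrac12\Delta_{2^l}(i_l,p).
\]
Summing over $l$ and using (\ref{eqEnds}), we get
$2^{-h}H(X')\ge u_h\ge g-2hc/B$. \qed

%=====================================================================
\section{Error Bounds}\label{secErr}
%=====================================================================

Section \ref{secMainSt} states the main theorem. Section \ref{secInf} constructs
an informed summary $T$ of the data and of $\mu$, and shows that it hardly depends
on $\mu$ once the data are given. Section \ref{secConc} shows that every query is
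sharply concentrated given $T$. Section \ref{secMainPf} combines the two facts.

\subsection{Accuracy for Adaptive Queries}\label{secMainSt}

\begin{theorem}[Error Bound]\label{thMain}
Let $w$ be any prior on the distributions over a finite alphabet $\X$, and let
$d=\ln|\X|$. Let $m\ge1$ and $h\ge2$ be integers, and let $n\ge2^{14}h^{12}m$.
There is a randomized map from $n$ observations to a distribution $\hat\mu$ on
$\X$ with the following property. If each query $q$ is answered by $q(\hat\mu)$,
then for every $k$, every $\eps>0$, and every analyst, even one who is shown
$\hat\mu$,
\begin{equation}\label{eqMain}
  \Pr\Big[\max_{i\le k}|q_i(\hat\mu)-q_i(\mu)|>\eps\Big]
  \;\le\;2k\,e^{-2m\eps^2}+3h\sqrt{md\,2^{-h}} .
\end{equation}
In particular, for $\eps,\delta\le\frac12$, failure probability at most $\delta$
is achieved with
\begin{equation}\label{eqRate}
  n\;=\;O\!\left(\frac{\ln(k/\delta)}{\eps^2}\cdot
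  \ln^{12}\frac{d\,\ln(k/\delta)}{\eps\,\delta}\right).
\end{equation}
\end{theorem}

\noindent The first term of (\ref{eqMain}) is exactly the static bound for $m$
observations. To obtain (\ref{eqRate}), take
$m=\lceil\ln(4k/\delta)/(2\eps^2)\rceil$ and the least $h\ge2$ with
$2^h/h^2\ge36md/\delta^2$.

No structure is required of the prior. If $d$ is polynomial in $n$, as it is for
every efficient sampler, then $\exp(\Omega(n/\ln^{12}n))$ queries can be answered
at constant accuracy and confidence. An analyst who knows $\mu$ needs only
$O(n^2)$ queries to win in dimension $O(n^2)$ \cite{SU15}. So the two models
differ by an almost exponential factor. Under the assumptions of \cite{NST23},
efficient and unbounded curators in the balanced model differ in the same way.

The distribution $\hat\mu$ will be a Bayes mixture over $\M$. Its weights are the
posterior given a carefully chosen summary. The posterior given the whole sample
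would not do \cite{Eld16a}.

\subsection{The Informed Summary}\label{secInf}
Let $\M$ be finite, and set
\[
  L:=h-1,\qquad\Lambda:=4h^2,\qquad B:=16h^3,\qquad N:=2h^2B^3=2^{13}h^{11}.
\]
Divide the sample into $L$ \emph{stages} of $2N$ blocks each, and discard the
rest. This is possible since $2NLm\le n$. Let $F_s$ consist of all blocks of
stages $1,\dots,s$, with $F_0$ empty, and let $Z:=(\mu,F_L)$.

Let $X'$ be a fresh block, and let $A$ be the random set of Theorem
\ref{thReuse}. For $s\ge1$, let $E_s$ consist of $A$, of $F_{s-1}$, and of the
blocks of stage $s$ with index in $A$. Let $E_0$ be empty. Thus
\begin{equation}\label{eqNest}
  E_s\mbox{ determines }F_r\mbox{ for }r<s,\qquad
  (A,F_r)\mbox{ determines }E_s\mbox{ for }r\ge s.
\end{equation}
Every law of $Z$ is tacitly extended to $(A,Z,X')$ by drawing $A$ independently
and, given $(A,Z)$, drawing $X'$ from $\mu^m$.

A \emph{summary} is a finite-valued $T$ drawn from a channel with input $Z$. It
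is informed, since it may use $\mu$. For $s=0,\dots,L$, define its \emph{gain}
and \emph{cost} at level $s$, and its overall score, by
\[
  g_s:=I(X';T|E_s),\qquad c_s:=I(Z;T|F_s),\qquad
  \Phi(T):=\sum_{s=0}^L2^s(\Lambda g_s-c_s).
\]
The score rewards information about fresh data. It charges for information drawn
from $Z$, and charges more for later stages.

The score has a maximizer. Indeed, summaries correspond to finite convex
decompositions $P_Z=\sum_t\pi_tP_t$ of the law $P_Z$ of $Z$ into posteriors. In
these terms $\Phi(T)=\phi(P_Z)-\sum_t\pi_t\phi(P_t)$, where
\[
  \phi(Q):=\sum_s2^s\big[\Lambda H_Q(X'|E_s)-H_Q(Z|F_s)\big]
\]
is continuous on a finite-dimensional simplex. The convex hull of the graph of
$\phi$ is compact, so the optimum is attained. From now on $T$ is a maximizer.

\begin{lemma}[The Sample Suffices]\label{lemSuff}
$\;I(Z;T|F_L)=c_L\le16h^2md\,2^{-h}$.
\end{lemma}

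\para{Proof.}
Let $s\ge1$ and condition on a value of $F_{s-1}$. The blocks of stage $s$ and
$X'$ are still i.i.d.\ given $\mu$. After averaging out the later stages, $T$ is
the output of a channel that reads $\mu$ and stage $s$. Apply Theorem
\ref{thReuse} and average over $F_{s-1}$. Since $2h/B=1/(2\Lambda)$ and
$H(X')\le md$, we obtain
\[
  \Lambda g_s\;\le\;\tfrac12c_{s-1}+2^{-h}\Lambda md .
\]
Also $g_0\le md$. A constant summary has score $0$, so
\[
  0\;\le\;\Phi(T)\;\le\;\Lambda md\Big(1+2^{-h}\sum_{s=1}^L2^s\Big)
  +\sum_{s=1}^L2^{s-1}c_{s-1}-\sum_{s=0}^L2^sc_s
  \;\le\;2\Lambda md-2^Lc_L .
\]
Inserting $\Lambda=4h^2$ and $L=h-1$ gives the claim. \qed

\subsection{Pareto Optimality and Concentration}\label{secConc}
Fix a value $t$ of positive probability, and let $P$ be the law of $Z$ given
$T=t$. For a law $Q\ll P$ of $Z$ define
\[
  G_s(Q):=D_{Q\|P}(X'|E_s),\qquad C_s(Q):=D_{Q\|P}(Z|F_s).
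\]
All these numbers lie between $0$ and $C_0(Q)=D(Q\|P)$, and they are continuous
in $Q$. Since $T$ maximizes a sum with positive weights, no refinement of $T$ can
be profitable at every level at which it has a cost.

\begin{lemma}[Pareto Optimality]\label{lemPareto}
For every $Q\ll P$ with $Q\ne P$ there is a level $s$ with $C_s(Q)>0$ and
$\Lambda G_s(Q)\le C_s(Q)$.
\end{lemma}

\para{Proof.}
Put $\omega(Q):=\sum_s2^s(\Lambda G_s(Q)-C_s(Q))$. For small $\tau>0$,
$Q_\tau:=(P-\tau Q)/(1-\tau)$ is a probability law. Refine $T$ by splitting the
value $t$ into two values, with conditional probabilities $\tau$ and $1-\tau$ and
posteriors $Q$ and $Q_\tau$. By the chain rule the score changes by
\[
  \Pr[T=t]\cdot\big[\tau\,\omega(Q)+(1-\tau)\,\omega(Q_\tau)\big],
\]
which cannot be positive. Since $D(Q_\tau\|P)=O(\tau^2)$, also
$\omega(Q_\tau)=O(\tau^2)$. Letting $\tau\to0$ gives $\omega(Q)\le0$. Levels with
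$C_s(Q)=0$ contribute nonnegative terms to $\omega(Q)$, and $C_0(Q)>0$. Hence
some level with $C_s(Q)>0$ contributes a nonpositive term. \qed

\begin{lemma}[Concentration]\label{lemConc}
For every query $q$ and every $\eps>0$,
\[
  P\big[\,|q(\mu)-\E_P\,q(\mu)|>\eps\,\big]\;\le\;2e^{-2m\eps^2}.
\]
\end{lemma}

\para{Proof.}
Fix $\alpha>1/(h\sqrt{2m})$, and let $Q$ maximize the continuous function
\[
  \Psi(Q)\;:=\;\E_Q\,q(\mu)-\alpha\sum_{r=0}^L\sqrt{C_r(Q)}
\]
over the compact set of laws $Q\ll P$. We claim that $Q=P$.

Assume not. Take $s$ from Lemma \ref{lemPareto}, and write $G:=G_s(Q)$ and
$C:=C_s(Q)>0$, so that $\sqrt G\le\sqrt C/(2h)$. Define a joint law $\tilde Q$ of
$(A,Z,X')$ by drawing $(E_s,X')$ as under $Q$, and then everything else from
$P(\cdot|E_s,X')$. Let $Q'\ll P$ be the marginal law of $Z$ under $\tilde Q$.
Abbreviate $\tilde D:=D_{\tilde Q\|P}$. By construction,
\begin{equation}\label{eqTilde}
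  \tilde D(A,Z,X'|E_s)\;=\;G .
\end{equation}
We compare $Q'$ with $Q$ in three steps.

$(a)$ For $r<s$, the variable $F_r$ is a function of $E_s$ by (\ref{eqNest}). The
chain rule gives
\begin{align*}
  C_r(Q')\;&\le\;\tilde D(A,Z,X'|F_r)\;=\;D_{Q\|P}(E_s,X'|F_r)\\
  &\le\;D_{Q\|P}(A,Z,X'|F_r)\;=\;C_r(Q).
\end{align*}

$(b)$ For $r\ge s$,
\[
  C_r(Q')\;=\;\tilde D(Z|F_r)\;\le\;\tilde D(Z|A,F_r)\;\le\;G .
\]
The first inequality is convexity of relative entropy, as
$P(Z|A,F_r)=P(Z|F_r)$. The second follows from (\ref{eqTilde}), (\ref{eqNest})
and the chain rule.

$(c)$ In the same way (\ref{eqTilde}) gives $\tilde D(X'|A,Z)\le G$. Under $P$,
the law of $X'$ given $(A,Z)$ is $\mu^m$. So (\ref{eqShift}) and Jensen's
inequality give
\[
  \E_{Q'}\,q(\mu)\;\ge\;\E_{\tilde Q}\,\bar q(X')-\sqrt{G/(2m)}
  \;=\;\E_Q\,q(\mu)-\sqrt{G/(2m)} .
\]
The equality holds because $X'$ has the same law under $\tilde Q$ and $Q$.

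There are at most $h$ levels $r\ge s$. Hence $(a)$--$(c)$ imply
\[
  \Psi(Q')-\Psi(Q)\;\ge\;\alpha\big(\sqrt C-h\sqrt G\big)-\sqrt{\frac G{2m}}
  \;\ge\;\frac{\sqrt C}2\Big(\alpha-\frac1{h\sqrt{2m}}\Big)\;>\;0 .
\]
This contradicts the choice of $Q$ and proves the claim.

So $\Psi(Q)\le\Psi(P)=\E_P\,q(\mu)$ for all $Q\ll P$. Use $C_r(Q)\le D(Q\|P)$ and
let $\alpha$ decrease to $1/(h\sqrt{2m})$. This gives
\[
  \E_Q\,q(\mu)-\E_P\,q(\mu)\;\le\;\sqrt{D(Q\|P)/(2m)}
  \qquad\mbox{for all }Q\ll P .
\]
Suppose that the event $q(\mu)>\E_P\,q(\mu)+\eps$ has $P$-probability $\pi>0$,
and let $Q$ be $P$ conditioned on it. Then $D(Q\|P)=\ln\pi^{-1}$, and we get
$\pi\le e^{-2m\eps^2}$. For the lower tail replace $q$ by $1-q$. \qed

\subsection{Proof of Theorem \ref{thMain}}\label{secMainPf}
For each value $t$ of the summary define the mixture
\[
  \xi_t\;:=\;\sum_{\nu\in\M}\Pr[\mu=\nu\,|\,T=t]\cdot\nu .
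\]
Consider first the informed curator, which publishes $\xi_T$. Given $T=t$ and the
analyst's coins, all $k$ queries are fixed, and $Z$ has the law $P$ of Section
\ref{secConc}. Moreover $q(\xi_t)=\E_P\,q(\mu)$. By Lemma \ref{lemConc} and the
union bound, this curator fails with probability at most $2ke^{-2m\eps^2}$.

The real curator does not know $\mu$. It draws $\hat T$ from the Bayes mixture of
the informed channel,
\[
  \Pr[\hat T=t\,|\,F_L]\;:=\;
  \sum_{\nu\in\M}\Pr[\mu=\nu\,|\,F_L]\cdot\Pr[T=t\,|\,\mu=\nu,F_L],
\]
and publishes $\hat\mu:=\xi_{\hat T}$. On samples of probability zero it acts
arbitrarily. The relative entropy of the law of $(Z,T)$ with respect to the law
of $(Z,\hat T)$ is exactly $I(Z;T|F_L)$. By Lemma \ref{lemSuff} and Pinsker's
inequality, the real curator fails with probability at most
\begin{equation}\label{eqFinite}
  2k\,e^{-2m\eps^2}+\sqrt8\,h\sqrt{md\,2^{-h}} .
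\end{equation}
This proves the theorem for finite $\M$. Section \ref{secCont} uses the slack
$\sqrt8<3$ to cover all priors. \qed

%=====================================================================
\section{Optimality Properties}\label{secOpt}
%=====================================================================

In this section we check that the dependence on $\ln d$ in Theorem \ref{thMain}
is of the right kind. Section \ref{secLow} gives an attack in exponential
dimension. Section \ref{secPrice} combines it with the upper bound.

\subsection{Lower Error Bound}\label{secLow}
The attack adapts interactive fingerprinting \cite{Tar08,HU14,SU15}, with a Beta
prior as in \cite{SU17}. Two changes are needed because our analyst does not know
$\mu$. The removal of suspicious observations is built into the prior, and the
analyst centres the fingerprinting score by means of additional queries.

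\begin{theorem}[Lower Error Bound]\label{thLow}
For every $0<\eps<\frac12$ there is a constant $C_\eps$ with the following
property. For every $n\ge1$ there are an alphabet with $\ln d\le C_\eps n^2$, a
prior, and a deterministic analyst with $k\le C_\eps n^2$ queries, against which
every curator with $n$ observations fails with probability at least $\frac34$.
\end{theorem}

\para{Proof.}
Let $\eta:=\frac12(\frac12-\eps)<\frac14$. Call $p\in[-1,1]$ \emph{weak} if
$|p|<1-\eta$. Choose $\gamma\in(0,\frac12]$ so small that $p$ is weak with
probability at most $2^{-16}$ when $\frac{1+p}2\sim{\rm Beta}(\gamma,\gamma)$.
Let $J$ be the least integer above $484n^2/(\gamma^2\eta)$, and put
$\sigma:=\sqrt{J/\eta}\ge1$.

\emph{The prior.} A \emph{path} is a sequence of signs $a_1,b_1,\dots,a_J,b_J$.
Its \emph{node} in round $t$ is $v_t:=(a_1,b_1,\dots,a_{t-1},b_{t-1})$. Each node
$v$ gets an independent bias $p_v$ with the above law. An observation is a vector
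$x=(x_v)$ with entries in $\{-1,0,1\}$, indexed by all nodes. Along a path put
\[
  \theta_t:=\sum_{s\le t}b_s,\qquad r_t(x):=\sum_{s\le t}a_sx_{v_s},\qquad
  o_t:=\sum_{s\le t}a_sp_{v_s}.
\]
Call $x$ \emph{active} at $v_t$ if $r_s(x)\le\theta_s+2\sigma+1$ for all $s<t$.
This depends only on $v_t$ and on the entries of $x$ at its proper ancestors. To
draw $x\sim\mu$, draw independent signs $z_v$ with means $p_v$. Then, from the
root down, set $x_v:=z_v$ if $x$ is active at $v$, and $x_v:=0$ otherwise. There
are fewer than $4^J$ nodes, so $\ln d\le2J$.

\emph{The analyst.} In round $t$ the analyst asks $\frac12(1+x_{v_t})$, and sets
$a_t:=1$ if the answer exceeds $\frac12$ and $a_t:=-1$ otherwise. Next the
analyst asks the indicator of $r_t(x)>\theta_{t-1}$, and defines $b_t$ from the
answer by the same rule. Thus $k=2J$. Let $\cal E$ be the event that all answers
are accurate.

\emph{On $\cal E$ we have $|\theta_t-o_t|\le\sigma+1$ for all $t$.} Fix the
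biases and the path taken. Call a fresh $z$ \emph{typical} if
$|\sum_{s\le t}a_sz_{v_s}-o_t|\le\sigma$ for all $t\le J$. By Kolmogorov's
maximal inequality this has probability at least $1-\eta$. Suppose that the claim
holds before round $t$. Then every typical observation is active at
$v_1,\dots,v_t$, and so $|r_t(x)-o_t|\le\sigma$. Also
$|\theta_{t-1}-o_t|\le\sigma+2$. If $\theta_{t-1}<o_t-\sigma$, the second query
has mean at least $1-\eta>\frac12+\eps$, so $b_t=1$. If
$\theta_{t-1}>o_t+\sigma$, it has mean at most $\eta<\frac12-\eps$, so $b_t=-1$.
In the remaining case either sign preserves the claim.

\emph{The sum $o_J$ is large.} On $\cal E$, the first query of round $t$ has mean
$\frac12+\frac12p_{v_t}\cdot\mu(\mbox{active at }v_t)$, and the last factor is at
least $1-\eta$. If $p_{v_t}$ is not weak, this mean differs from $\frac12$ by at
least $\frac12(1-\eta)^2>\eps$. Hence $a_tp_{v_t}=|p_{v_t}|\ge\frac34$. The
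probability that some path has more than $J/4$ weak nodes is at most
$4^J2^J2^{-4J}=2^{-J}$. Outside this event, $\cal E$ implies
$o_J\ge\frac9{16}J-\frac14J\ge\frac14J$.

\emph{The sum $o_J$ is small.} Let $n_t$ be the number of the curator's
observations that are active at $v_t$, and let $S_t$ be the sum of their entries
there. Put $\Gamma:=\sum_ta_t(S_t-n_tp_{v_t})$. On $\cal E$, an observation whose
last active round is $\tau$ contributes
\[
  r_\tau-o_\tau\;\le\;r_{\tau-1}-o_{\tau-1}+2\;\le\;3\sigma+4\;\le\;7\sigma
\]
to $\Gamma$. So $\Gamma\le7n\sigma$ on $\cal E$.

Now condition only on the sample and the curator's coins. This fixes the path.
The likelihood factorizes over the nodes, so the biases remain independent, with
Beta posteriors. The bias $p_{v_t}$ has mean $S_t/(n_t+2\gamma)$ and variance at
most $1/(n_t+2\gamma)$. Therefore
\[
  \Gamma-2\gamma\,o_J\;=\;\sum_ta_t\big(S_t-(n_t+2\gamma)p_{v_t}\big)
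\]
has conditional mean $0$ and variance at most $2Jn$. By Chebyshev's inequality it
is at least $-4\sqrt{Jn}$, except with probability $\frac18$.

If $\cal E$ holds and neither exceptional event occurs, then
\[
  \tfrac12\gamma J\;\le\;2\gamma\,o_J\;\le\;7n\sigma+4\sqrt{Jn}
  \;\le\;11n\sqrt{J/\eta},
\]
contrary to the choice of $J$. Hence $\Pr[{\cal E}]\le\frac18+2^{-J}\le\frac14$.
\qed

\subsection{The Price of Adaptivity}\label{secPrice}
Fix $\eps=\delta=\frac14$. Let $n^*(k,\X)$ be the least $n$ such that, for every
prior on $\X$, some curator with $n$ observations fails with probability at most
$\delta$ against every analyst with $k$ queries. We compare it with the static
rate $\ln k$.

\begin{corollary}[Price of Adaptivity]\label{corPrice}
As $d=\ln|\X|\to\infty$,
\[
  \Omega\Big(\frac{\sqrt{\ln d}}{\ln\ln d}\Big)\;\le\;
  \max_{2\le k\le|\X|}\frac{n^*(k,\X)}{\ln k}\;\le\;O(\ln^{12}d).
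\]
\end{corollary}

\para{Proof.}
The upper bound is (\ref{eqRate}) with $\ln k\le d$. For the lower bound apply
Theorem \ref{thLow} with $n=\lfloor\sqrt{(\ln d)/C_{1/4}}\rfloor$, and embed its
alphabet in $\X$. The attack uses $k\le\ln d$ queries. \qed

\vspace{1ex}
The literal answer to Elder's question is therefore no: the static rate does not
hold with a universal constant. It does hold up to a factor polynomial in
$\ln\ln|\X|$, and such a factor is needed.

%=====================================================================
\section{Miscellaneous}\label{secMisc}
%=====================================================================

Section \ref{secCont} completes the proof of Theorem \ref{thMain} for arbitrary
priors. Section \ref{secAppl} gives two applications. Section \ref{secComp}
discusses earlier work, and Section \ref{secOut} lists what remains open.

\subsection{Continuous Priors}\label{secCont}
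Let $w$ be any Borel prior. For $\eta>0$, round $\mu$ measurably to a point
$\mu^\circ$ of a finite net, within total variation distance $\eta$. Use the
curator built for the law of $\mu^\circ$. Replacing observations from $\mu$ by
observations from $\mu^\circ$ changes probabilities by at most $n\eta$, and
$|q(\mu)-q(\mu^\circ)|\le\eta$ for every query.

The bound (\ref{eqMain}) is trivial if $\eps\ge1$ or $2ke^{-2m\eps^2}\ge1$. In
the remaining case $\eps>\sqrt{(\ln2)/(2m)}$, which exceeds $\eta$ for small
$\eta$, and
\[
  2ke^{-2m(\eps-\eta)^2}\;\le\;2ke^{-2m\eps^2}+(e^{4m\eta}-1).
\]
Apply (\ref{eqFinite}) with accuracy $\eps-\eta$. The additional failure
probability is at most $n\eta+e^{4m\eta}-1$. For small $\eta$, chosen
independently of $k$ and $\eps$, this is less than
$(3-\sqrt8)\,h\sqrt{md\,2^{-h}}$. This proves (\ref{eqMain}). \qed

\subsection{Further Applications}\label{secAppl}

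\para{Known algorithms, no prior.}
The analyst is often a published algorithm that accesses its data through
statistical queries. In this case no prior is needed.

\begin{corollary}[Statistical Query Algorithms]\label{corSQ}
Fix $\eps$ and a possibly randomized analyst with $k$ queries. For $n$ as in
Theorem \ref{thMain} there is a curator, depending on the analyst but not on its
coins, whose failure probability is bounded by the right side of (\ref{eqMain})
for \emph{every} distribution $\mu$ on $\X$.
\end{corollary}

\para{Proof.}
Take the finite net of Section \ref{secCont} and accuracy $\eps-\eta$. Each
curator has a vector of failure probabilities, indexed by the net. These vectors
form a convex set, since curators can be mixed. For each weighting of the
coordinates, (\ref{eqFinite}) bounds the weighted average of some vector in this
set. By the minimax theorem, one vector obeys the same bound, plus $\eta$, in all
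coordinates. The rounding argument of Section \ref{secCont} applies to each $\mu$
separately, and for small $\eta$ the slack absorbs the extra $\eta$. \qed

\para{Side information.}
Suppose that the analyst also receives $b$ bits, which may depend arbitrarily on
$\mu$, the sample and $\hat\mu$. All its queries then lie in a list of length
$k2^b$ that is determined by $\hat\mu$ and its coins. So Theorem \ref{thMain}
holds with $k$ replaced by $k2^b$.

\subsection{Comparison with Earlier Work}\label{secComp}
The established approach makes the curator's answers differentially private,
which keeps the queries from fitting the sample. It gives
$n=\tilde O(\sqrt k/\eps^2)$ and, through private multiplicative weights
\cite{HR10}, $n=\tilde O(\sqrt d\,\ln k/\eps^3)$ \cite{DFH15,BNS16}. These bounds
hold even against analysts who know $\mu$, and in that setting the factors
$\sqrt k$ and $\sqrt d$ are necessary \cite{SU15,LT25}. To our knowledge they are
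also the best published bounds for general priors and for general statistical
query algorithms. Theorem \ref{thMain} and Corollary \ref{corSQ} replace
$\sqrt d$ by a power of $\ln d$, and $\eps^{-3}$ by $\eps^{-2}$ up to logarithms.
Our curator need not be private. Nor do we require $I(F_L;T)$ to be small
compared with $n$, as the information bounds of \cite{RZ16} do.

In the Bayesian model, Elder \cite{Eld16a} showed that curators who answer with a
function of the posterior mean of the query can be defeated by $O(n^4\log n)$
queries. Our curator is not of this form. Nissim et al.\ \cite{NST23} showed that
attacks of the previously known structure, in which the analyst ends up knowing
the true answer to the last query, cannot defeat unbounded curators in the
balanced model. The analyst of Theorem \ref{thLow} is not required to know that
answer.

Several tools are borrowed. The bound (\ref{eqChain}) is as in \cite{Hut03},
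which also compares informed and mixture predictors and passes from a weighted
sum to Pareto optimality. Conditioning on a random number of
observations is familiar from correlation rounding \cite{RT12}. Conditionally
independent copies were used to prove information inequalities by Zhang and Yeung
\cite{ZY98}, and were iterated by Mat\'u\v s \cite{Mat07}. That secrets for many
coalitions force long keys is a theme of \cite{BDH92}. The score $\Phi$ is a
multi-level variant of the information bottleneck \cite{TPB99}. Its convex
envelope form goes back to \cite{WW75}, and the perturbation by a rare outcome
appears in \cite{AGKN13}. The last step of Lemma \ref{lemConc} is Marton's
argument \cite{Mar86}. The contributions of this paper are Theorem \ref{thReuse}
and the multi-level construction that turns it into Theorem \ref{thMain}.

\subsection{Outlook}\label{secOut}

\para{The exponent.}
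The exact power of $\ln d$ in Corollary \ref{corPrice} remains open. We have not
optimized the exponent $12$ or the constant $2^{14}$, and as they stand they are
too large for practical use. We also do not know whether $\delta$ can be removed
from the second factor of (\ref{eqRate}).

\para{Computation.}
The curator solves an optimization problem of enormous size. Under the
assumptions of \cite{NST23} no efficient curator works for all priors. It would
be useful to identify families of priors for which a good summary can be found
efficiently.

\para{Infinite alphabets.}
By Theorem \ref{thLow}, some restriction on the prior is needed for infinite
$\X$. A natural question is whether $d$ can be replaced by the mutual information
between $\mu$ and one observation.

%=====================================================================
\section{Summary}\label{secSum}
%=====================================================================

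We studied adaptive statistical queries from an analyst who knows only the prior.
For every prior, one published Bayes mixture answers them at the static rate, up
to a factor polylogarithmic in $d$, $\ln k$, $1/\eps$ and $1/\delta$. A power of
$\ln d$ is necessary. The proof rests on a convergence theorem for mixtures that
stays valid when the hypothesis is chosen from the data. It allows an informed
curator to be replaced by its Bayes mixture at negligible cost. By the minimax
theorem, the same sample size suffices to run any given statistical query
algorithm on every distribution.

\end{document}
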